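\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assump}{Assumption}
\newcommand{\tv}{d_{\rm TV}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sd}{sd}

\title{Gaussianized Summary Statistics in\\ Two-Sample Mendelian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for two-sample summary-data Mendelian randomization (MR) are derived in a model where the estimated variant--trait associations are independent, exactly normal, and have known variances. Marginal regression estimates do not satisfy this model, and most variants are discarded to bring them closer to it. We show that the model can be made to hold. From $n$ individuals and $p$ variants we construct randomized unbiased estimates whose joint distribution is within total variation distance of order $\log^{3/2}(np)/\sqrt n$ of independent normals with known variances. The bound holds for every bounded trait, however it depends on the genotype, and under arbitrary linkage disequilibrium. It requires the conditional distribution of each instrument given the earlier variants; a pairing device supplies this when the genotypes form an unknown Markov chain. Coverage, consistency and limit theorems proved in the Gaussian model therefore carry over to individual-level sampling whenever $\log p=o(n^{1/3})$. We also find the exact price. For independent variants with $p/n\to\infty$, the smallest noise level at which any method can deliver the Gaussian model is half the range of the trait, in place of its standard deviation.
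\end{abstract}

\section{Introduction}
\subsection{Motivation: The Gaussian Model for Summary Data in MR}

Mendelian randomization (MR) estimates the effect $\beta_0$ of an exposure $X$ on an outcome $Y$ with single nucleotide polymorphisms (SNPs) as instruments. In its most common form, one genome-wide association study (GWAS) reports SNP--exposure associations $\hat\gamma_j$ and another reports SNP--outcome associations $\hat\Gamma_j$. The analysis then starts from the model
\begin{equation}\label{eq:model}
\hat\gamma_j\sim N(\gamma_j,\sigma_{Xj}^2),\qquad \hat\Gamma_j\sim N(\beta_0\gamma_j,\sigma_{Yj}^2),\qquad j=1,\dots,p,
\end{equation}
where all $2p$ estimates are independent and the variances are known. Ye, Shao and Kang \cite{YSK} proved under \eqref{eq:model} that their debiased inverse-variance weighted (dIVW) estimator tolerates many weak instruments. The profile score and empirical partially Bayes estimators \cite{Zhao20,Zhao19}, the rerandomized IVW estimator \cite{MWW} and the recent comparison in \cite{Tse} rest on the same model.

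Ye, Shao and Kang also questioned the model. Keeping normality and independence as assumptions, they showed that the dIVW estimator can use estimated variances if $p/n\to0$, where $n$ is the sample size. They took the SNPs to have been pruned until independent, and left open how to treat de-correlation and instrument selection together. Both points lead to one question. Can $n$ individuals, with discrete and correlated genotypes and a trait of unknown genetic architecture, supply $p$ numbers that obey \eqref{eq:model} well enough for \emph{every} procedure, even when $p$ is much larger than $n$?

The usual estimates cannot, even for independent SNPs. If $p>n$, the vector of marginal slopes lies in one of finitely many subspaces of dimension at most $n$, so its distribution is singular to \eqref{eq:model}. Adding normal noise of comparable size does not repair this for large $p$. If the trait and the SNPs are independent fair signs, each z-score has fourth cumulant $-2/n$, and a sum of fourth Hermite polynomials detects it once $p/n^2\to\infty$. Finally, the estimates share the same trait values. In a centered additive model with standardized independent SNPs $Z_j$, we have $\cov(XZ_j,XZ_k)=\gamma_j\gamma_k$ for $j\ne k$. For a polygenic trait these covariances have Frobenius norm close to the genetic variance, however large $n$ is.

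\subsection{Prior Work and Our Contributions}

Zhu and Stephens \cite{ZS} derived a normal likelihood for GWAS summary statistics. High-dimensional theory that starts from individual-level data has been developed for particular estimators; see \cite{XZ,ADS}. Among general limit theorems, those for rectangles allow $p$ to be exponential in a power of $n$, with rates as good as $\log^{3/2}p/\sqrt n$ up to a factor $\log n$ \cite{CCK,CCKK}. Rectangles do not cover the quadratic forms and data-dependent weights used in MR. General bounds in relative entropy or transport distance depend polynomially on $p$ \cite{EMZ}.

Randomizing one experiment to imitate another is Le Cam's idea, and it underlies the asymptotic equivalence theorems of \cite{BL,Nus}. Closest to our construction are the reductions of Brennan, Bresler and Huleihel \cite{BBH} and of Lou, Bresler and Pananjady \cite{LBP}, which change the noise distribution entry by entry when the entries are independent given the parameter. Here the entries are dependent in an unknown way. Our knowledge of the genotype distribution is of the kind used in model-X inference \cite{CFJL,SSC,Bates}. We also borrow moment matching with Hermite expansions \cite{CL,WY} and unbiased rounding to two values, which is familiar from local privacy \cite{DJW}. We know of no earlier Gaussian approximation in total variation for association estimates whose error grows only logarithmically with $p$.

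We answer the question above, and we determine the cost. There are three parts.
\begin{enumerate}
\item We construct \emph{Gaussianized summary statistics} and prove that they are jointly normal up to a total variation error of order $\log^{3/2}(np)/\sqrt n$ (Theorem \ref{thm:main}). One version has independent coordinates and known variances (Corollary \ref{cor:sign}). The trait must be bounded. Nothing is assumed about additivity, sparsity, heritability, the residual distribution or the strength of linkage disequilibrium (LD).
\item We prove that the variance of this version is optimal, including its constant, among all randomized functions of the individual-level data when $p/n\to\infty$ and the SNPs are independent (Theorem \ref{thm:lower}).
\item We deduce that theory developed under \eqref{eq:model} applies to these statistics without pruning and without $p/n\to0$. In particular, we obtain confidence sets for $\beta_0$ that stay valid after data-driven selection among correlated SNPs of any strength (Corollary \ref{cor:mr}).
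\end{enumerate}

Section \ref{sec:setup} fixes the setting. Sections \ref{sec:main}, \ref{sec:lower} and \ref{sec:mr} take up the three parts in turn, and Section \ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material at the end.

\section{Notation, Setup, and Assumptions}\label{sec:setup}

We begin with one GWAS. A sampling unit, usually an individual, carries $Z=(Z_0,Z_1,\dots,Z_p)$. The variables $Z_1,\dots,Z_p$ take finitely many values. The optional covariate $Z_0$, such as ancestry or parental haplotypes, has an arbitrary unknown distribution. Write $Z_{<j}=(Z_0,\dots,Z_{j-1})$. The $j$th instrument is a known function $D_j$ of $(Z_{<j},Z_j)$, and $D=(D_1,\dots,D_p)^T$. For allele counts $Z_j\in\{0,1,2\}$ the leading example is the innovation
\begin{equation}\label{eq:innov}
D_j=\{Z_j-E(Z_j\mid Z_{<j})\}/2 .
\end{equation}

\begin{assump}\label{as:1}
For each $j$, $|D_j|\le1$. There is a conditional distribution $Q_j(\cdot\mid Z_{<j})$ for $Z_j$ under which $D_j$ has mean zero and a known distribution.
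\end{assump}

Let $q_j=q_j(Z_{<j})$ be the variance of $D_j$ under $Q_j$. We call $Q$ \emph{correct} if each $Q_j$ is the true conditional distribution of $Z_j$ given $Z_{<j}$. This restricts what is known about LD, but not its strength or range. Haplotype models \cite{SSC} and models of meiosis \cite{Bates} are standard sources of $Q$. Section \ref{sec:unknown} considers an unknown genotype distribution.

The trait enters through a \emph{weight} $A$, which will be a randomly rounded trait value. Let $P_j(\cdot\mid A,Z_{<j})$ be the true conditional distribution of $Z_j$ given $(A,Z_{<j})$, and put
\[
\Lambda=\prod_{j=1}^p\frac{P_j(Z_j\mid A,Z_{<j})}{Q_j(Z_j\mid Z_{<j})}.
\]

\begin{assump}\label{as:2}
We observe $n\ge3$ independent copies of $(A,Z)$, with $|A|\le1$. For some $M\ge2$, $E\Lambda^{1/2}\le M^{1/2}$.
\end{assump}

The condition on $\Lambda$ is automatic in our main case. If $Q$ is correct and $A$ takes at most $k$ values, Bayes' rule gives $\Lambda=P(A\mid Z)/P(A\mid Z_0)$. Hence $E\Lambda\le E\{1/P(A\mid Z_0)\}\le k$, and we may take $M=\max(k,2)$, whatever the relation between $A$ and $Z$.

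The target and an associated matrix are
\[
\theta=E(AD),\qquad \Delta=E\big[A^2\{DD^T-\diag(q_1,\dots,q_p)\}\big].
\]
We fix known numbers $v_j$ with $E(A^2q_j)\le v_j\le1$. The choice $v_j=1$ is always allowed, and sharper bounds computed from separate individuals can be conditioned on.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $G,G_1,G_2,\dots$ are fresh independent standard normal variables. We write $\tv$ for total variation distance and identify a random vector with its distribution. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Gaussianized Summary Statistics}\label{sec:main}
\subsection{Construction}

The basic step adds a small amount of deliberately non-normal noise, whose higher cumulants cancel those of a short sum. Set $C_0=2\cdot10^6$; we have not optimized constants.

\begin{lemma}\label{lem:noise}
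Let $0<\delta\le1$, let $r\ge2$ be an integer, and let $m\ge C_0(r/\delta)^3$. Let $T=m^{-1/2}\sum_{i=1}^N\xi_i$, where $N\le2m$ and the $\xi_i$ are independent with mean zero and $|\xi_i|\le1$. Suppose that $\var(T)+\delta\le\sigma^2\le4$. Then there is a variable $\eta$, independent of $T$ and taking at most $r$ values, such that $T+\eta$ has the same first $2r-1$ moments as $N(0,\sigma^2)$. Moreover, $Ee^{\lambda\eta}\le e^{C\lambda^2}$ for all real $\lambda$.
\end{lemma}

The distribution of $\eta$ is a Gauss quadrature rule \cite{GW}. It is computed from the cumulants of $T$ by diagonalizing an $r\times r$ matrix.

Fix $0<\delta\le1$. Let $r=\lceil\log(np)\rceil$, let $m$ be the smallest perfect square with $m\ge C_0(r/\delta)^3$, and put
\[
B=\lfloor n/(m+\sqrt m)\rfloor,\qquad n_0=Bm .
\]
The statistics are computed as follows. All random draws use independent external randomness.
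\begin{enumerate}
\item Form $B$ disjoint batches of units. Each batch has size $m-\sqrt m$ or $m+\sqrt m$, decided by a fair coin.
\item For batch $b$ and instrument $j$, compute
\[
T_{bj}=m^{-1/2}\sum_{i\in b}A_iD_{ij},\qquad \hat v_{bj}=m^{-1}\sum_{i\in b}A_i^2q_{ij}.
\]
The \emph{working distribution} of $T_{bj}$ is obtained by holding the $A_i$ fixed and redrawing the $Z_{ij}$ independently from $Q_j(\cdot\mid Z_{i,<j})$. It has mean zero and variance $\hat v_{bj}$.
\item If $\hat v_{bj}\le v_j+\delta$, draw $\eta_{bj}$ as in Lemma \ref{lem:noise}, applied to the working distribution with $\sigma^2=v_j+2\delta$. Otherwise set $\eta_{bj}=0$.
\item Report
\begin{equation}\label{eq:stat}
\hat\theta_j=\frac1{\sqrt{n_0}}\Big\{\frac1{\sqrt B}\sum_{b=1}^B(T_{bj}+\eta_{bj})+\sqrt\delta\,G_j\Big\},\qquad j=1,\dots,p .
\end{equation}
\end{enumerate}

\subsection{Normality in Total Variation}

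\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold and $n\ge4m/\delta$. Then $(1-\delta)n\le n_0\le n$, $E\hat\theta=\theta$, and
\begin{equation}\label{eq:main}
\tv\big\{\hat\theta,\ N(\theta,\Sigma/n_0)\big\}\le C\,\frac{\{\log M\,\log(np)\}^{3/2}}{\delta^3\sqrt n},
\qquad \Sigma=\diag(v_j+3\delta)+\Delta .
\end{equation}
\end{thm}

The constant does not depend on the distribution of $(A,Z)$. The condition $n\ge4m/\delta$ holds whenever the right side of \eqref{eq:main} is small. For bounded $M$ and $\log p=o(n^{1/3})$, the error tends to zero, and it still does if $\delta\to0$ slowly enough.

We explain why the dimension costs so little. The noise is designed for the working distribution, which is the wrong one, because given the trait the SNP $Z_j$ follows $P_j$ and not $Q_j$. But a weight with few values carries little information about the genome. The squared distances between $P_j$ and $Q_j$, summed over \emph{all} $j$, are of order $\log M$. This keeps one batch, after smoothing, within bounded chi-squared distance of a normal vector in any dimension. Averaging the batches then removes everything except the first two moments.

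Those two moments are exact. The batch size has variance equal to its mean, which replaces $\cov(AD)$ by $E(A^2DD^T)$ and so cancels the unknown term $-\theta\theta^T$. What remains is $\Delta$, and it depends on the choice of weight.

\subsection{Choice of the Weight}\label{sec:weight}

Suppose that the trait $Y$ lies in a known interval $[y_0-\rho,y_0+\rho]$. Given $(Y,Z)$, draw a random sign $A$ with
\begin{equation}\label{eq:sign}
P(A=1\mid Y,Z)=\tfrac12\{1+(Y-y_0)/\rho\}.
\end{equation}

\begin{cor}\label{cor:sign}
Suppose that Assumption \ref{as:1} holds with $Q$ correct, and $n\ge4m/\delta$. From $n$ independent copies of $(Y,Z)$, compute $\hat\Gamma=\rho\hat\theta$ with the weights \eqref{eq:sign}. For every conditional distribution of $Y$ given $Z$ on $[y_0-\rho,y_0+\rho]$,
\[
\tv\Big\{\hat\Gamma,\ \bigotimes_{j=1}^pN\Big(E(YD_j),\ \frac{\rho^2(v_j+3\delta)}{n_0}\Big)\Big\}
\le\varepsilon_n:=C\,\frac{\log^{3/2}(np)}{\delta^3\sqrt n}.
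\]
\end{cor}

The variances are known and the coordinates are independent, even if the trait is a deterministic function of the genotype with interactions of every order. With $v_j=ED_j^2$, the variance is $\{1+o(1)\}\rho^2ED_j^2/n$ provided $\delta=o(v_j)$. For very rare or almost redundant SNPs the corollary remains valid, but the added noise dominates.

An unbounded trait can be clipped to $[-\rho,\rho]$. If $Y_\rho$ is the clipped value, Bessel's inequality shows that keeping $E(YD_j)$ as the mean adds at most $\{nE(Y-Y_\rho)^2\}^{1/2}/\rho$ to the error. For a sub-Gaussian trait, $\rho$ of order $\sqrt{\log n}$ is enough.

Finer rounding gives a smaller variance, at the cost of a nonzero $\Delta$. The next bound also covers an incorrect $Q$. Let $Q$ denote the distribution of $Z$ generated by the true distribution of $Z_0$ and by $Q_1,\dots,Q_p$.

\begin{prop}\label{prop:delta}
Suppose that Assumption \ref{as:1} holds and that $Z$ has density $\Lambda_0$ with respect to $Q$, with $\chi^2=E_Q(\Lambda_0-1)^2<\infty$. If $A$ takes at most $k\ge2$ values in $[-1,1]$, then $M=k(1+\chi^2)$ is allowed in Assumption \ref{as:2}, and
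\[
\|\Delta\|_F\le2\sd_Q\{\Lambda_0\,E(A^2\mid Z)\}.
\]
\end{prop}

For example, let $Q$ be correct and $|Y|\le1$. Let $A$ be an unbiased rounding of $Y$ to a neighboring multiple of $1/n$, and take $v_j=E(A^2q_j)$. Theorem \ref{thm:main} applies with $M=2n+1$ and $\Sigma=E(A^2DD^T)+3\delta I$. The statistics are thus jointly normal with essentially the usual variances, and $\|\Delta\|_F\le2\sd\{E(Y^2\mid Z)\}+O(n^{-2})$. By Pinsker's inequality, ignoring $\Delta$ adds an error of at most $C\|\Delta\|_F/\min_j(v_j+3\delta)$. This is small for a weakly heritable trait, but it does not vanish as $n$ grows.

\subsection{Extension to an Unknown Genotype Distribution}\label{sec:unknown}

Suppose that the allele counts $Z_1,\dots,Z_p$ form a Markov chain of known order $k\ge0$, with unknown transition probabilities that may change with position. The case $k=0$ is the genotype model of \cite{YSK}. Take a pair of individuals, $(Y,Z)$ and $(Y',Z')$, as the unit. At each locus, reveal first the unordered pair of genotypes and then their order. Attach the instrument $0$ to the first step, and to the second
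\[
D_j=\tfrac12(Z_j-Z_j')\,I(Z_l=Z_l'\ \text{for all}\ \max(1,j-k)\le l<j).
\]
On the matching event, $Z_j$ and $Z_j'$ are independent and identically distributed given both pasts. So $D_j$ is a fair sign times a quantity that has already been revealed.

Assumption \ref{as:1} therefore holds with the correct $Q$, although no allele frequency or LD parameter is known. Corollary \ref{cor:sign} applies to $\lfloor n/2\rfloor$ units, $2p$ steps and the trait $(Y-Y')/2$. Pairing loses efficiency: for $k=0$ and sharp $v_j$, the variance for estimating $\cov(Y,Z_j)$ is four times that with known frequencies. Conditioning is used for a similar purpose with knockoffs in \cite{HJ}.

\section{The Smallest Attainable Variance}\label{sec:lower}

The variance in Corollary \ref{cor:sign} contains $\rho^2$ where the usual standard error has $\var(Y)$. One might blame the crude rounding in \eqref{eq:sign}. The next theorem shows that no other method does better.

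Let $Z_1,\dots,Z_p$ be independent with known distributions, and let there be no covariate. Let $D_j$ be a function of $Z_j$ with $|D_j|\le1$, mean zero, and a common fixed variance $v>0$. Fix a nondegenerate distribution $\nu$ with finite mean. Let $\rho(\nu)\in(0,\infty]$ be half the length of the smallest interval containing its support. For fixed $h_0>0$, let $\mathcal P$ consist of the joint distributions of $(Y,Z)$ that have the given marginal for $Z$, have marginal $\nu$ for $Y$, and have density in $[1-h_0,1+h_0]$ with respect to the product of these marginals.

Call $\sigma\in(0,\infty)$ \emph{attainable} if there are randomized functions $\tilde\Gamma$ of $n$ independent copies of $(Y,Z)$ such that
\[
\sup_{P\in\mathcal P}\tv\big\{\tilde\Gamma,\ N\big(E_P(YD),\,\sigma^2vI/n\big)\big\}\to0\qquad(n\to\infty).
\]

\begin{thm}\label{thm:lower}
The following hold for every $\nu$ and $h_0>0$.
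\begin{enumerate}
\item[(a)] If $\log p=o(n^{1/3})$, every $\sigma>\rho(\nu)$ is attainable.
\item[(b)] If $p/n\to\infty$, no $\sigma<\rho(\nu)$ is attainable.
\end{enumerate}
\end{thm}

Part (b) allows the method to know $\nu$, and it holds however weak the genetic effects are, as long as $h_0$ is fixed. For a binary trait with case fraction $\pi$, the optimal variance is $\{4\pi(1-\pi)\}^{-1}$ times the usual one. Exact Gaussian summary data therefore cost nothing when half of the individuals are cases, and a factor $9/8$ when a third are. For an unbounded trait no constant factor suffices.

The reason is as follows. Along an unknown direction in $\mathbb R^p$, any statistic behaves like a weighted sum over individuals. To have the right mean, it must put enough weight on individuals at the two ends of the range of $Y$. Those individuals may also have a slightly larger genetic variance along a second unknown direction, which cannot be learned when $p\gg n$. To keep this out of the covariance of the statistic, their squared weights must be no larger on average than everyone else's. The sign weights \eqref{eq:sign} meet both requirements with equality.

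\section{Consequences for MR}\label{sec:mr}

Let the exposure and the outcome lie in known intervals of half-lengths $\rho_X$ and $\rho_Y$. Suppose that the instruments are valid in the sense that
\begin{equation}\label{eq:valid}
E(Y-\beta_0X\mid Z)\ \text{is a function of $Z_0$ only.}
\end{equation}
The linear outcome model of \cite{YSK} implies \eqref{eq:valid}. No model is needed for the exposure. Apply Corollary \ref{cor:sign}, with the same $v_j$ and $\delta$, to independent samples of $(X,Z)$ and $(Y,Z)$ from one population, of sizes $n_X$ and $n_Y$. Call the results $\hat\gamma$ and $\hat\Gamma$, and their stated variances $\sigma_{Xj}^2$ and $\sigma_{Yj}^2$. Put $x_j=\hat\gamma_j/\sigma_{Xj}$ and $y_j=\hat\Gamma_j/\sigma_{Yj}$. The ratio $c=\sigma_{Xj}/\sigma_{Yj}$ does not depend on $j$.

\begin{cor}\label{cor:mr}
Assume \eqref{eq:valid} and the conditions of Corollary \ref{cor:sign} in both samples. Let $\varepsilon=\varepsilon_{n_X}+\varepsilon_{n_Y}$.
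\begin{enumerate}
\item[(a)] The distribution of $(\hat\gamma,\hat\Gamma)$ is within total variation distance $\varepsilon$ of model \eqref{eq:model}, with $\gamma_j=E(XD_j)$. An independent selection sample of size $n_*$ can be included at the additional cost $\varepsilon_{n_*}$.
\item[(b)] For each $\beta$, let $f_\beta:\mathbb R^p\to\mathbb R^p$ be any measurable map with $|f_\beta|=1$. Let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. The set
\[
\Big\{\beta:\ \big|f_\beta(x+c\beta y)^T(y-c\beta x)\big|\le z_{\alpha/2}\sqrt{1+c^2\beta^2}\Big\}
\]
covers $\beta_0$ with probability within $\varepsilon$ of $1-\alpha$.
\end{enumerate}
\end{cor}

By part (a), the probability of any event changes by at most $\varepsilon$ when \eqref{eq:model} is replaced by the actual sampling distribution. If $\varepsilon\to0$, all results on consistency, limiting distributions, size and power carry over. For instance, let $\kappa=p^{-1}\sum_j\gamma_j^2/\sigma_{Xj}^2$ and let $n_X\asymp n_Y$. Under \eqref{eq:model}, the dIVW estimator is consistent and asymptotically normal when $p\to\infty$, $\kappa\sqrt p\to\infty$ and $\max_j(\gamma_j^2/\sigma_{Xj}^2)/(\kappa p+p)\to0$ \cite[Theorem 4.1]{YSK}. The same is now true with correlated SNPs and with no assumption of normality or independence. The results on screening in \cite{YSK} transfer in the same way.

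Part (b) uses the conditioning argument of \cite{Kle,Mor}, which was brought to MR in \cite{Zhao19,WK}. The rule $f_\beta$ may threshold, shrink, or tune itself on the data, and the instruments may be arbitrarily weak. De-correlation and selection can therefore be combined without a third sample.

The de-correlation need not discard any signal. If $v_j=ED_j^2$ and $\delta=o(\min_jv_j)$, orthogonality of the $D_j$ gives
\[
\kappa p=\{1+o(1)\}\,n_X\var(\Pi X)/\rho_X^2,
\]
where $\Pi$ is the projection onto their linear span. Take the innovations \eqref{eq:innov} without covariates. If each $E(Z_j\mid Z_{<j})$ is affine, this span is that of the centered SNPs, and $\var(\Pi X)$ is the entire additive genetic variance. This is the case when the two haplotypes are independent copies of a first-order Markov chain.

\section{Summary and Discussion}\label{sec:disc}

The Gaussian model of summary-data MR can be produced from individual-level data, for every bounded trait and for exponentially many correlated SNPs. When SNPs far outnumber individuals, exact independence with known variances has a price that no method avoids, and we have found it exactly. If a covariance perturbation of bounded Frobenius norm is acceptable, joint normality is available at essentially the usual variances.

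The results have limits. The statistics must be computed by whoever holds the individual-level data, so they say nothing about estimates that have already been published. Our constants are far too large for \eqref{eq:main} to be numerically useful at present sample sizes, and we have not studied finite-sample performance. The lower bound is proved for independent SNPs. We do not know whether the range $\log p=o(n^{1/3})$ is the largest possible, or what the optimal variance is when $p$ is proportional to $n$.

\clearpage
\begin{center}\Large Supplementary Material\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:noise}}

If $|\xi|\le1$ and $w$ is complex with $|w|\le1/2$, then
\begin{equation}\label{eq:disc}
|Ee^{w\xi}-1|\le e^{1/2}-1<0.65 .
\end{equation}
So $\log Ee^{w\xi}$ is analytic and bounded by $2$ on this disc. By Cauchy's estimate, near $\lambda=0$,
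\[
\log Ee^{\lambda T}=\tfrac12\var(T)\lambda^2+\sum_{l\ge3}c_l\lambda^l,\qquad |c_l|\le4m(2/\sqrt m)^l .
\]
Put $\tau^2=\sigma^2-\var(T)\in[\delta,4]$. Define $b_k$ by $\sum_kb_k\lambda^k=\exp(-\sum_{l\ge3}c_l\lambda^l)$, and define a linear functional on polynomials by
\[
\mathcal L(f)=\sum_{k\ge0}b_k\,Ef^{(k)}(\tau G).
\]
As formal power series, $\sum_k\mathcal L(x^k)\lambda^k/k!=e^{\tau^2\lambda^2/2}\sum_kb_k\lambda^k=e^{\sigma^2\lambda^2/2}/Ee^{\lambda T}$. For the moment matching it is therefore enough to find $\eta$ with $E\eta^k=\mathcal L(x^k)$ for $k\le2r-1$.

Let $\|\cdot\|$ be the norm of $L^2\{N(0,\tau^2)\}$. Expansion in Hermite polynomials gives $\|f'\|\le\sqrt r\|f\|/\tau$ if $\deg f\le r$, and $\|xf\|\le2\tau\sqrt r\|f\|$ if $\deg f\le r-1$. Let $f$ and $g$ have degree at most $r$. By the Leibniz rule, $|E(fg)^{(k)}(\tau G)|\le(2\sqrt r/\tau)^k\|f\|\|g\|$. Also
\[
\sum_{l\ge3}|c_l|(2\sqrt r/\tau)^l\le4m\sum_{l\ge3}\Big(\frac{16r}{m\delta}\Big)^{l/2}\le\frac{512\,(r/\delta)^{3/2}}{\sqrt m}\le0.4 .
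\]
Since $b_0=1$, it follows that
\begin{equation}\label{eq:pd}
|\mathcal L(fg)-E(fg)(\tau G)|\le(e^{0.4}-1)\|f\|\|g\|\le\tfrac12\|f\|\|g\| .
\end{equation}

Hence $\langle f,g\rangle=\mathcal L(fg)$ is an inner product on polynomials of degree at most $r-1$, and $\langle1,1\rangle=1$. Define a symmetric operator $J$ on this space by $\langle Jf,g\rangle=\mathcal L(xfg)$. Let $\eta$ follow the spectral measure of $J$ at the vector $1$, which has at most $r$ atoms. We have $J^a1=x^a$ for $a\le r-1$. For $1\le k\le2r-1$, write $k=a+b+1$ with $0\le a,b\le r-1$. Then $E\eta^k=\langle Jx^a,x^b\rangle=\mathcal L(x^k)$, as required.

By \eqref{eq:pd}, $|\langle Jf,f\rangle|\le\frac32\|xf\|\|f\|\le12\sqrt r\langle f,f\rangle$, so $|\eta|\le12\sqrt r$. For $k<r$, \eqref{eq:pd} gives $E\eta^{2k}\le\frac32E(\tau G)^{2k}\le(Ck)^k$. For $k\ge r$, the bound on $|\eta|$ gives $E\eta^{2k}\le(144k)^k$. These moment bounds and $E\eta=0$ imply $Ee^{\lambda\eta}\le e^{C\lambda^2}$. \qed

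\subsection{Proof of Theorem \ref{thm:main}}

We first bound the information that one weight carries about the genotype. We then study one batch, and finally combine the batches. Put $\ell=\log_2M\ge1$.

\subsubsection{One unit}

Let $d_j$ be the total variation distance between $P_j(\cdot\mid A,Z_{<j})$ and $Q_j(\cdot\mid Z_{<j})$, and let $W=\sum_jd_j^2$.

\begin{lemma}\label{lem:info}
$E\exp\{W/(4\ell)\}\le2^{1/4}$.
\end{lemma}

\begin{proof}
Let $a_j=\sum_z\{P_j(z\mid A,Z_{<j})Q_j(z\mid Z_{<j})\}^{1/2}$. Since $\Lambda<\infty$ almost surely, $a_j>0$. By Le Cam's inequality, $a_j\le(1-d_j^2)^{1/2}\le e^{-d_j^2/2}$. The conditional mean of $(Q_j/P_j)^{1/2}(Z_j)$ given $(A,Z_{<j})$ is $a_j$. Successive conditioning gives $E(\Lambda^{-1/2}\prod_ja_j^{-1})=1$, so $E(\Lambda^{-1/2}e^{W/2})\le1$. By the Cauchy--Schwarz inequality, $Ee^{W/4}\le(E\Lambda^{1/2})^{1/2}\le M^{1/4}$. Jensen's inequality for the power $1/\ell$ finishes the proof.
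\end{proof}

\subsubsection{One batch}

Drop the index $b$, let $N\le2m$ be the batch size, and put $\sigma_j^2=v_j+2\delta\le3$. For the analysis only, we raise every target variance to $4$. If $\hat v_j\le v_j+\delta$, let $\eta_j'$ be $\eta_j$ plus independent $N(0,4-\sigma_j^2)$ noise. Otherwise, draw $\eta_j'$ from Lemma \ref{lem:noise} with $\sigma^2=4$, which is possible because $\hat v_j\le2$. In both cases, the working distribution convolved with that of $\eta_j'$ has the first $2r-1$ moments of $N(0,4)$. Define
\[
U_j=T_j+\eta_j'-\sqrt m\,\theta_j,\qquad U=(U_1,\dots,U_p)^T .
\]
Because $EN=\var(N)=m$, the vector $T$ has mean $\sqrt m\,\theta$ and covariance $E(A^2DD^T)$. Given $N$ and the data, the $\eta_j'$ are independent with mean zero and variances $4-\hat v_j$. Also $E\hat v_j=E(A^2q_j)$. Therefore
\begin{equation}\label{eq:mom}
EU=0,\qquad\cov(U)=4I+\Delta .
\end{equation}

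We use two standard facts about smoothing. For a sub-Gaussian vector $V$ and $s>4$, let $V^{(s)}$ be $V$ plus independent $N\{0,(s-4)I\}$ noise. Let $\phi_s$ be the density of $V^{(s)}$ with respect to $N(0,sI)$, and take its norms under $N(0,sI)$. Write $E\exp(\lambda^TV-2\lambda^T\lambda)=\sum_\alpha g_\alpha\lambda^\alpha$, with $\alpha$ a multi-index. By the generating function of the Hermite polynomials, the orthonormal Hermite coefficients of $\phi_s$ are $g_\alpha\sqrt{\alpha!}\,s^{-|\alpha|/2}$, where $|\alpha|=\sum_j\alpha_j$. Hence
\begin{equation}\label{eq:parseval}
\|\phi_s\|_2^2=\sum_\alpha\alpha!\,g_\alpha^2\,s^{-|\alpha|}.
\end{equation}
The two sides are finite together: if the series converges, the $L^2$ function with these coefficients has the same Laplace transform as $\phi_s$. Next, after standardizing, $\phi_{2s}$ is the Ornstein--Uhlenbeck transform of $\phi_s$ with correlation $2^{-1/2}$. By Nelson's theorem \cite{Nel}, this transform is a contraction from $L^2$ to $L^3$. So
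\begin{equation}\label{eq:nelson}
\|\phi_{2s}\|_3\le\|\phi_s\|_2 .
\end{equation}

The next lemma is the dimension-free step.

\begin{lemma}\label{lem:batch}
There is an absolute constant $C_1$ such that, for $s=C_1\ell$, the density of $U^{(s)}$ with respect to $N(0,sI)$ has $L^2$ norm at most $C$.
\end{lemma}

\begin{proof}
Let $\mathcal F_j$ be generated by $N$, all $A_i$, all $Z_{ik}$ with $k\le j$, and the noise in the first $j$ coordinates of $U^{(s)}$. Given $\mathcal F_{j-1}$, the $Z_{ij}$ are independent with distributions $P_j(\cdot\mid A_i,Z_{i,<j})$, and $\eta_j'$ is independent of them. Put
\[
\mu_{ij}=E(A_iD_{ij}\mid A_i,Z_{i,<j}),\qquad
u_j=\frac1{\sqrt m}\Big(\sum_{i\le N}\mu_{ij}-m\theta_j\Big),\qquad
e_j=\frac1m\sum_{i\le N}d_{ij}.
\]
Then $u_j=E(U_j\mid\mathcal F_{j-1})$ and $e_j\le2$.

\emph{Step 1: coefficients for one coordinate.} Let
\[
F_j(\lambda)=E[\exp\{\lambda(U_j-u_j)-2\lambda^2\}\mid\mathcal F_{j-1}]=1+\sum_{k\ge2}f_{jk}\lambda^k .
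\]
Hoeffding's lemma and Lemma \ref{lem:noise} give $|F_j(\lambda)|\le e^{C|\lambda|^2}$ for all complex $\lambda$. Cauchy's estimate on $|\lambda|=\sqrt k$ yields
\begin{equation}\label{eq:high}
k!f_{jk}^2\le C^k\qquad(k\ge2).
\end{equation}
For $k<2r$ we can do better. With $A_i$ and $Z_{i,<j}$ held fixed, define
\[
\psi_{ij}(w)=\log E_{P_j}e^{wA_iD_{ij}}-\log E_{Q_j}e^{wA_iD_{ij}}-w\mu_{ij}.
\]
For $|w|\le1/2$, the two expectations lie in the disc in \eqref{eq:disc} and differ by at most $Cd_{ij}$. Also $|\mu_{ij}|\le2d_{ij}$, because $D_{ij}$ has mean zero under $Q_j$. So $|\psi_{ij}|\le Cd_{ij}$ there. As $\psi_{ij}(0)=\psi_{ij}'(0)=0$, the Schwarz lemma gives $|\psi_{ij}(w)|\le Cd_{ij}|w|^2$. Thus $R_j(\lambda)=\sum_i\psi_{ij}(\lambda/\sqrt m)$ satisfies $|R_j(\lambda)|\le Ce_j|\lambda|^2$ for $|\lambda|\le\sqrt m/2$.

By the moment matching, $F_j$ and $e^{R_j}$ have the same Taylor coefficients up to order $2r-1$. For $k<2r$ we have $\sqrt k\le\sqrt m/2$, and $|e^{R_j}-1|\le Ce_jke^{Ck}$ on $|\lambda|=\sqrt k$. Cauchy's estimate now yields
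\begin{equation}\label{eq:low}
k!f_{jk}^2\le C^ke_j^2\qquad(2\le k<2r).
\end{equation}

\emph{Step 2: the conditional density.} Let $L_j>0$ be the density of $U_j^{(s)}$ given $\mathcal F_{j-1}$, with respect to $N(0,s)$. This conditional distribution is the convolution of $N(u_j,s/2)$ with that of $(U_j-u_j)^{(s/2)}$. The reference $N(0,s)$ is the convolution of two copies of $N(0,s/2)$. The third moment of a likelihood ratio is multiplicative over independent pairs, and does not increase when the pair is replaced by its sum. The first factor contributes $e^{6u_j^2/s}$. For the second we use \eqref{eq:nelson} and \eqref{eq:parseval} at level $s/4$. If $C_1$ is large, \eqref{eq:high} and \eqref{eq:low} give
\begin{equation}\label{eq:cube}
\|L_j\|_3^3\le e^{6u_j^2/s}\Big\{1+\sum_{k\ge2}k!f_{jk}^2(4/s)^k\Big\}^{3/2}
\le\exp\{C(u_j^2+e_j^2)/s+C4^{-r}\}.
\end{equation}

\emph{Step 3: all coordinates.} Put $L=\prod_jL_j(U_j^{(s)})$. Successive conditioning shows that $d\tilde P=L^{-1}dP$ is a probability measure under which $U^{(s)}\sim N(0,sI)$. The density in the lemma is the conditional mean of $L$ given $U^{(s)}$ under $\tilde P$. So its squared norm is at most $E_{\tilde P}L^2=EL$.

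Since $E\{L_j(U_j^{(s)})^2\mid\mathcal F_{j-1}\}=\|L_j\|_3^3$, we have $E(L^2/\prod_j\|L_j\|_3^3)=1$. The Cauchy--Schwarz inequality, \eqref{eq:cube} and $p4^{-r}\le1$ give
\begin{equation}\label{eq:EL}
(EL)^2\le E\prod_j\|L_j\|_3^3\le C\,E\exp\{C(|u|^2+|e|^2)/s\},
\end{equation}
where $u=(u_j)$ and $e=(e_j)$.

\emph{Step 4: exponential moments.} Condition on $N$. We have $|e|^2\le4N^{-1}\sum_{i\le N}W_i$. Convexity and Lemma \ref{lem:info} give $E\exp\{|e|^2/(16\ell)\}\le2^{1/4}$.

The vectors $\mu_i=(\mu_{ij})_j$ are independent with mean $\theta$, and $|\mu_i|^2\le4W_i$. By Lemma \ref{lem:info}, $|\theta|^2\le C\ell$, and $\zeta_i=\mu_i-\theta$ satisfies $E\exp\{|\zeta_i|^2/(C\ell)\}\le2$. Expanding in moments, $E(e^{t|\zeta_i|}-t|\zeta_i|)\le e^{C\ell t^2}$ for all $t\ge0$. For independent centered vectors in a Hilbert space, \cite[Theorem 3.1]{Pin} states that
\[
P\Big(\Big|\sum_i\zeta_i\Big|\ge x\Big)\le2e^{-tx}\prod_iE(e^{t|\zeta_i|}-t|\zeta_i|)\qquad(t,x>0).
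\]
Optimizing in $t$ gives $P(|\sum_{i\le N}\zeta_i|\ge x\sqrt m)\le2e^{-x^2/(C\ell)}$. Since $u=m^{-1/2}\sum_{i\le N}\zeta_i\pm\theta$, we obtain $E\exp\{|u|^2/(C\ell)\}\le C$. By the Cauchy--Schwarz inequality, the right side of \eqref{eq:EL} is bounded once $C_1$ is large enough.
\end{proof}

\begin{lemma}\label{lem:third}
Let $U_*\sim N(0,4I+\Delta)$. There is an absolute constant $C_2$ such that $\tv(U^{(s)},U_*^{(s)})\le C(\ell/s)^{3/2}$ for all $s\ge C_2\ell$.
\end{lemma}

\begin{proof}
Let $g_\alpha$ and $g_\alpha^*$ be the coefficients in \eqref{eq:parseval} for $U$ and $U_*$. By \eqref{eq:mom}, they agree for $|\alpha|\le2$, and $\sum_{|\alpha|=2}\alpha!g_\alpha^2=\|\Delta\|_F^2/2$. Lemma \ref{lem:batch} therefore implies $\|\Delta\|_F\le C\ell$.

Choose $C_2\ge C_1$ so that $s_1=C_2\ell\ge2\|\Delta\|_F$. At $s_1$, the series \eqref{eq:parseval} for $U$ is at most $C$, by Lemma \ref{lem:batch}. For $U_*$ it equals $\det(I-\Delta^2/s_1^2)^{-1/2}\le2$, as one sees by diagonalizing $\Delta$. For $s\ge s_1$, bound the $L^1$ distance between the two densities by their $L^2$ distance:
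\[
4\tv(U^{(s)},U_*^{(s)})^2\le\sum_{|\alpha|\ge3}\alpha!(g_\alpha-g_\alpha^*)^2s^{-|\alpha|}\le C(s_1/s)^3 .\qedhere
\]
\end{proof}

\subsubsection{Combining the batches}

We have $n\ge n_0\ge n(1-m^{-1/2})-m\ge(1-\delta)n$ and $B\ge n/(4m)$. All the added noise has conditional mean zero, so $E\hat\theta=\theta$. Let $S_b=(T_{bj}+\eta_{bj}-\sqrt m\,\theta_j)_j$ and $s=B\delta$. The $S_b$ are independent, and \eqref{eq:stat} reads
\[
\sqrt{Bn_0}\,(\hat\theta-\theta)=\sum_{b=1}^BS_b+N(0,sI),
\]
where a normal distribution in a sum denotes an independent term.

The matrix $\Sigma_0=\diag(\sigma_j^2)+\Delta$ is at least $E(A^2DD^T)+2\delta I$, so it is a covariance matrix. Replace the $S_b$, one at a time, by independent vectors $S_b^*\sim N(0,\Sigma_0)$. The final sum is $N(0,B\Sigma)$. Adding a common independent vector cannot increase total variation distance. So, if $s\ge C_2\ell$, each replacement costs at most
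\[
\tv\big[S_b+N\{0,\diag(s-\sigma_j^2)\},\ S_b^*+N\{0,\diag(s-\sigma_j^2)\}\big].
\]
The second vector is distributed as $U_*^{(s)}$. The first can be coupled to equal $U^{(s)}$ unless $\hat v_{bj}>v_j+\delta$ for some $j$.

Given $N$, the mean of $\hat v_{bj}$ is at most $v_j+m^{-1/2}\le v_j+\delta/2$. By Hoeffding's inequality, the exceptional event has probability at most $pe^{-m\delta^2/4}\le pe^{-2r}\le n^{-2}$. By Lemma \ref{lem:third}, the left side of \eqref{eq:main} is at most
\[
\frac1n+CB\Big(\frac{\ell}{B\delta}\Big)^{3/2}\le\frac1n+C\Big(\frac\ell\delta\Big)^{3/2}\sqrt{\frac mn}\le C\,\frac{(\ell r)^{3/2}}{\delta^3\sqrt n},
\]
where we used $m\le4C_0(r/\delta)^3$. If $s<C_2\ell$, then $B(\ell/s)^{3/2}\ge C_2^{-3/2}$, so the same bound holds trivially after enlarging $C$. \qed

\subsection{Proofs of Corollary \ref{cor:sign} and Proposition \ref{prop:delta}}

For the corollary, take $M=2$. Since $Q$ is correct, the $D_j$ are martingale differences with $ED_j^2=Eq_j$. As $A^2=1$, this gives $\Delta=0$. Also $\rho E(AD_j)=E\{(Y-y_0)D_j\}=E(YD_j)$. Apply Theorem \ref{thm:main}.

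For the proposition, Bayes' rule gives $\Lambda=\Lambda_0P(A\mid Z)/P(A\mid Z_0)$. The first factor has mean $1+\chi^2$ and the second has mean at most $k$. The Cauchy--Schwarz inequality gives the value of $M$.

Next, let $H$ be a symmetric matrix and put
\[
V_H=\sum_{l=1}^p\Big\{H_{ll}(D_l^2-q_l)+2D_l\sum_{j<l}H_{jl}D_j\Big\}.
\]
Under $Q$, the outer and the inner sums are sums of martingale differences. Since $|D_l|\le1$, we get $E_QV_H=0$ and $E_QV_H^2\le\sum_l(2H_{ll}^2+8\sum_{j<l}H_{jl}^2)\le4\|H\|_F^2$. Hence
\[
\operatorname{tr}(H\Delta)=E_Q\{\Lambda_0E(A^2\mid Z)V_H\}\le2\|H\|_F\sd_Q\{\Lambda_0E(A^2\mid Z)\}.
\]
Take $H=\Delta$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

(a) Choose a fixed $\delta\in(0,1)$ with $\rho(\nu)^2(v+3\delta)/(1-\delta)\le\sigma^2v$. Apply Corollary \ref{cor:sign}, and add normal noise to bring the variance up to $\sigma^2v/n$.

(b) We put a normal prior on two directions and integrate by parts in the prior. Identities of this type are also used in tracing attacks \cite{Dwork}.

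Suppose that $\sigma$ is attainable. Rescale so that $\var(D_j)=1$ and $|D_j|\le v^{-1/2}$. Then there is a statistic $S$ whose distance from $N\{\sqrt nE(YD),\sigma^2I\}$ tends to zero uniformly over $\mathcal P$. Fix disjoint sets $B_+$ and $B_-$ of positive $\nu$-measure, and put
\[
b_1=\frac{I_{B_+}}{\nu(B_+)}-\frac{I_{B_-}}{\nu(B_-)},\qquad b_2=|b_1|-2,\qquad J=\int yb_1(y)\,\nu(dy).
\]
Both $b_1$ and $b_2$ have $\nu$-mean zero. The supremum of $J$ over such sets is $2\rho(\nu)$, so it suffices to show that $J^2\le4\sigma^2$. In this proof, constants may depend on $v$, $\sigma$, $\nu$ and $B_\pm$. Those written $C_R$ may also depend on the number $R$ below.

\emph{Step 1: the prior.} Fix $R\ge1$ and then a small $h>0$. Define
\[
\psi_1(t)=R\sin(t/R),\qquad\psi_2(t)=R^2\{e^{-1/(2R^2)}-\cos(t/R)\},
\]
\[
f(y,t_1,t_2)=1+n^{-1/2}b_1(y)\psi_1(t_1)+hb_2(y)\psi_2(t_2).
\]
Note that $E\psi_1(G)=E\psi_2(G)=E\psi_2'(G)=0$ and $E\psi_1'(G)=e^{-1/(2R^2)}$. Draw $\omega_1$ and $\omega_2$ independently from $N(0,I/p)$. Given them, draw the sample from the distribution $P_\omega$ in which $Z$ has its given marginal and $Y$ has conditional density $f(y,\omega_1^TD,\omega_2^TD)$ with respect to $\nu$. This is a density for small $h$ and large $n$.

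Let $E_D$ denote expectation over $D$ alone, and let $g$ be one of $\psi_k$ or $\psi_k'$. Replacing the $D_j$ by normal variables one at a time gives
\[
|E_Dg(\omega_k^TD)-Eg(G)|\le C_R\Big(\sum_j|\omega_{kj}|^3+\big||\omega_k|-1\big|\Big)=O_P(p^{-1/2}).
\]
A Taylor expansion in $D_j$ gives $E_D\{D_j\psi_k(\omega_k^TD)\}=\omega_{kj}E_D\psi_k'(\omega_k^TD)+O(\omega_{kj}^2)$. Since $\sum_j\omega_{kj}^4=O_P(1/p)$,
\begin{equation}\label{eq:mean}
|\sqrt nE_{P_\omega}(YD)-\mu\omega_1|=O_P(\sqrt{n/p}),\qquad\mu=Je^{-1/(2R^2)} .
\end{equation}

Subtracting $E_D\psi_k(\omega_k^TD)$ from $\psi_k$ in $f$, for $k=1,2$, makes the marginal of $Y$ exactly $\nu$ and leaves $E(YD)$ unchanged. For small $h$ and large $n$, the resulting distribution lies in $\mathcal P$. Its chi-squared distance from $P_\omega$ is $O_P(1/p)$, so the two samples are at total variation distance $O_P(\sqrt{n/p})=o_P(1)$. With \eqref{eq:mean}, this shows that $(\omega_1,\omega_2,S)$ is at vanishing total variation distance from $(\omega_1,\omega_2,\mu\omega_1+N(0,\sigma^2I))$. In particular,
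\begin{equation}\label{eq:limits}
|S|^2/p\xrightarrow{P}\sigma^2,\qquad\omega_1^TS\xrightarrow{D}N(\mu,\sigma^2),\qquad\omega_2^TS\xrightarrow{D}N(0,\sigma^2).
\end{equation}

\emph{Step 2: two identities.} Let $\mathbf D$ be the $n\times p$ matrix of instruments. Its columns are independent, isotropic and uniformly sub-Gaussian. By \cite[Theorem 4.6.1]{Ver}, its operator norm is at most $\sqrt p+C\sqrt n$ with probability tending to one. Define
\[
a=\mathbf DS/p\in\mathbb R^n,\qquad\mathcal E=\{|S|^2\le(\sigma^2+1)p,\ \|\mathbf D\|_{\rm op}^2\le2p\},
\]
and write $\bar E(\cdot)=E(I_{\mathcal E}\,\cdot)$. Then $P(\mathcal E)\to1$, $|a|^2\le C$ on $\mathcal E$, and
\begin{equation}\label{eq:anorm}
\limsup\bar E|a|^2\le\sigma^2 .
\end{equation}

Let $t_{ik}=(\mathbf D\omega_k)_i$ and $f_i=f(Y_i,t_{i1},t_{i2})$, and let $\partial_k$ denote the derivative in $t_k$. Let $E_k$ be expectation given the data, $S$ and the other direction $\omega_{3-k}$. The statistic $S$ depends on $(\omega_1,\omega_2)$ only through the data. So the conditional density of $\omega_k$ is proportional to $e^{-p|\omega_k|^2/2}\prod_if_i$. Integrating by parts once and twice in the direction $S/p$ gives
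\begin{align}
E_k(\omega_k^TS)&=E_k\sum_ia_i\,\partial_k\log f_i,\label{eq:ibp1}\\
E_k(\omega_k^TS)^2&=\frac{|S|^2}p+E_k\Big(\sum_ia_i\,\partial_k\log f_i\Big)^2+E_k\sum_ia_i^2\,\partial_k^2\log f_i .\label{eq:ibp2}
\end{align}

\emph{Step 3: the constraint from the variance.} The conditional density of $\omega_2$ is even. For small $h$ we have $|\partial_2^2\log f|\le1/4$. On $\mathcal E$, the Hessian of minus the log density is therefore at least $(p/2)I$. The Brascamp--Lieb inequality \cite{BrL} bounds the conditional variance of any smooth $F(\omega_2)$ by $(2/p)E_2|\nabla F|^2$. Apply it to $t_{i2}$, to $\omega_2^TS$ and to $(\omega_2^TS)^2$. On $\mathcal E$ we obtain
\[
E_2t_{i2}^2\le4,\qquad E_2(\omega_2^TS)^4\le C .
\]
By \eqref{eq:limits} and uniform integrability, $\bar E(\omega_2^TS)^2\to\sigma^2$. Also $\bar E|S|^2/p\to\sigma^2$. The middle term of \eqref{eq:ibp2} is nonnegative, so
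\[
\limsup\bar E\sum_ia_i^2\,\partial_2^2\log f_i\le0 .
\]
Now $|\partial_2^2\log f_i-hb_2(Y_i)\cos(t_{i2}/R)|\le C_R(h^2+n^{-1/2})$, and $E_2|1-\cos(t_{i2}/R)|\le2/R^2$ on $\mathcal E$. Hence $\limsup\bar E\sum_ia_i^2b_2(Y_i)\le C/R^2+C_Rh$. As $|b_1|=b_2+2$, \eqref{eq:anorm} gives
\begin{equation}\label{eq:varcon}
\limsup\bar E\sum_ia_i^2|b_1(Y_i)|\le2\sigma^2+C/R^2+C_Rh .
\end{equation}

\emph{Step 4: the constraint from the mean.} Both $\partial_1\log f$ and $\partial_1^2\log f$ are bounded by $C_R/\sqrt n$. So \eqref{eq:ibp2} shows that $\bar E(\omega_1^TS)^2$ is bounded, and \eqref{eq:limits} gives $\bar E(\omega_1^TS)\to\mu$. For large $n$,
\[
|\partial_1\log f_i|\le(1+C_Rh)|b_1(Y_i)|/\sqrt n,\qquad E|b_1(Y_i)|\le2(1+C_Rh).
\]
By \eqref{eq:ibp1}, the Cauchy--Schwarz inequality and \eqref{eq:varcon},
\begin{align*}
\mu^2&\le(1+C_Rh)\limsup\Big\{\bar E\sum_ia_i^2|b_1(Y_i)|\Big\}\Big\{\frac1n\sum_iE|b_1(Y_i)|\Big\}\\
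&\le2(1+C_Rh)(2\sigma^2+C/R^2+C_Rh).
\end{align*}
Let $h\to0$ and then $R\to\infty$. We obtain $J^2\le4\sigma^2$. \qed

\subsection{Proof of Corollary \ref{cor:mr}}

Since $E(D_j\mid Z_0)=0$, condition \eqref{eq:valid} gives $E(YD_j)=\beta_0E(XD_j)$. The samples are independent, and total variation distance is subadditive over products. So part (a) follows from Corollary \ref{cor:sign}.

Under \eqref{eq:model}, the vector $y-c\beta_0x$ is $N\{0,(1+c^2\beta_0^2)I\}$. It is uncorrelated with $x+c\beta_0y$, and hence independent of it. Conditioning on $x+c\beta_0y$ shows that the coverage is exactly $1-\alpha$ under \eqref{eq:model}. Part (b) now follows from part (a). \qed

\end{document}
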